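# Constant-Time Replanning under Local Modifications in Hierarchical Finite State Machines with Bounded Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal planning for an agent that moves in a hierarchical finite state machine while the system changes around it. When the number of inputs and the number of states per machine are bounded, the planner of Stefansson and Johansson takes $O(d)$ time per modification and $O(d\log d)$ time per query, where $d$ is the depth. Under the same assumptions, and with unit-cost arithmetic, we reduce both to worst-case constant time after linear preprocessing, provided that modifications and plan endpoints are located by a fixed number of cursors. A cursor follows any transition in constant time, however many layers it crosses. This covers a moving agent, a moving goal and changes near either. Modifications may alter costs, arcs, start states and the nesting itself. Identical machines may be shared, and a modification then affects only the copy under the cursor. Arbitrary positions are reached in $O(d)$ time, and an $\Omega(d)$ cell-probe lower bound shows that some locality assumption is necessary.

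**Index Terms.** Replanning, hierarchical finite state machine, persistent data structure, shortest path.

## I. Introduction

### A. Motivation

Large control systems are often specified as hierarchies of small state machines, following Harel [2]. Stefansson and Johansson [1] showed how to use such a hierarchy for optimal planning. They precompute the cheapest way to leave each machine with each input. Their planning equivalence theorem [1, Thm. 1] then reduces a query to the machines above the initial state and the goal. For bounded machines, a query takes $O(d\log d)$ time and a modification takes $O(d)$ time, where $d$ is the depth [1, Props. 6 and 8].

An agent in operation poses closely related queries. It takes a step, notices a change nearby, and needs a new optimal input before its next step. We ask whether this loop can run at a speed that depends on neither the depth nor the size of the hierarchy.

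### B. An illustrative example

Consider machines $M_1,\dots,M_d$ with inputs $a$ and $e$. The innermost machine $M_d$ models a job. Input $a$ leads from its start state to a final state at cost $\lambda$. Input $e$ is a self-loop at the start state and is unsupported at the final state. For $1<i<d$, the machine $M_i$ has no arcs and a single state, refined by $M_{i+1}$. The root $M_1$ has two states, both refined by $M_2$, and $e$ switches between them.

A robot alternates between $a$ and $e$ and revises $\lambda$ after each job. Each revision is local, yet it changes the exit costs of $d-1$ machines. Each input $e$ is a single step, yet it climbs and then descends $d-1$ layers. A constant-time planner can therefore neither keep all exit costs up to date nor follow the robot layer by layer.

### C. Contribution

Let $X$ be the set of machines, $b$ the largest number of states in a machine, and $k$ the number of inputs.

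First, we give a deterministic planner with a fixed number of cursors (Theorem 1). Each cursor move and each modification at a cursor takes worst-case time $O(k^5+bk^2+bk\log b)$. An optimal plan between two cursors is available at all times. For bounded $b$ and $k$, the comparison with [1] is as follows.

| | Planner of [1] | Here, arbitrary positions | Here, at cursors |
|---|---|---|---|
| Preprocessing | $O(\lvert X\rvert)$ | $O(\lvert X\rvert)$ | $O(\lvert X\rvert)$ |
| Modification | $O(d)$ | $O(d)$ | $O(1)$ |
| Optimal cost and first input | $O(d\log d)$ | $O(d)$ | $O(1)$ |
| Each further input | $O(d)$ | $O(1)$ | $O(1)$ |

Our dependence on $k$ is worse than in [1], whose bounds remain better for shallow hierarchies with many inputs.

Second, these bounds hold when identical machines are shared, so the system may be exponentially larger than its description. A modification changes one copy. We do not accelerate simultaneous changes to all copies.

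Third, we show that modifications and queries at arbitrary positions require $\Omega(d)$ time on balanced hierarchies in the cell-probe model (Proposition 4). The last two columns of the table therefore cannot be merged.

### D. Related work

Summarising a submachine by its entry-to-exit behaviour is standard in verification [3], and it underlies both [1] and the single-source algorithm of [4]. Replanning around a moving agent is the setting of D\* Lite [5], which works on general graphs and has no constant bound per step.

For bounded $b$ and $k$, an unfolded hierarchy can be encoded as a graph of bounded treewidth, where the general dynamic methods take logarithmic time. Chatterjee et al. [6] handle weight changes and distance queries. Korhonen [7] handles edge insertions and deletions in amortised time. Top trees [8] give worst-case bounds when the underlying tree is known, as we record in Proposition 5. These methods work on the unfolded system, and their bounds do not improve when the changes are local.

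The closest data structure is the persistent trie of Demaine, Langerman and Price [9], a relative of Huet's zipper [10]. It stores the paths between a fixed number of fingers in the catenable deques of Kaplan and Tarjan [11], and it supports edits and subtree copies. We adopt this use of deques. Their fingers move one edge at a time, and they do not maintain shortest paths. The constant-delay traversal of compressed trees in [13] also moves one edge at a time.

We borrow three further ideas. Representing a tree by preferred paths that are cut and rejoined is due to Sleator and Tarjan [14]. Caching products in a persistent sequence is familiar from finger trees [15]. Nesting factors by their sets of letters is in the spirit of Simon's factorisation forests [16].

The new ingredients are Propositions 2 and 3. The first cuts a path at the owner of a transition, and the second bounds the number of cuts per move by a constant in the worst case. We know of no earlier planner for these systems whose time per replanning step is independent of both depth and size.

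### E. Outline

Section II states the problem and the main theorem. Section III describes how optimal plans are stored, Section IV treats moves and modifications, and Section V treats identical machines. Section VI considers remote modifications, and Section VII concludes. Proofs are in the Appendix.

### F. Notation

We write $\varepsilon$ for the empty word and $\rightharpoonup$ for a partial function. As in [1], adding or comparing two costs takes unit time. A *deque* is a Kaplan–Tarjan deque [11]. It is an immutable sequence that supports catenation, and insertion and removal at both ends, in worst-case constant time.

## II. Problem Formulation

### A. Hierarchical Mealy Machines

We use the model of [1], phrased so that it includes identical machines.

**Definition 1.** A *Mealy machine* (MM) is a tuple $M=(Q_M,\Sigma,\delta_M,\gamma_M,s_M)$. It has finite sets $Q_M$ of states and $\Sigma$ of inputs, a transition function $\delta_M:Q_M\times\Sigma\rightharpoonup Q_M$, a cost $\gamma_M(q,a)\ge0$ wherever $\delta_M(q,a)$ is defined, and a start state $s_M$.

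**Definition 2.** A *hierarchical Mealy machine* (HiMM) $Z=(X,T)$ has a finite set $X$ of MMs over a common $\Sigma$. Each state $q$ of each MM is either *simple* or *refined* by some $N_q\in X$. The refinements form a directed acyclic graph $T$ with a unique root.

The *positions* of $Z$ are the nodes of the tree obtained by unfolding $T$. Position $\varepsilon$ holds the root MM. If $p$ holds $M$ and $q\in Q_M$, then $pq$ is a position. It holds $N_q$ if $q$ is refined, and otherwise it is a *state of $Z$*. The depth $d$ is the greatest length of a position.

Put $\mathrm{start}(p)=p$ if $p$ is a state, and $\mathrm{start}(p)=\mathrm{start}(ps_M)$ if $p$ holds $M$. Given a state $x$ and an input $a$, let $pq$ be the longest prefix of $x$ such that $\delta_M(q,a)$ is defined, where $p$ holds $M$. We call $p$ the *owner* of $(x,a)$. The successor and the cost are

$$\psi(x,a)=\mathrm{start}\bigl(p\,\delta_M(q,a)\bigr),\qquad \chi(x,a)=\gamma_M(q,a).$$

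Both are undefined if there is no such prefix.

A *plan* from $x$ to $y$ is a possibly empty input sequence that leads from $x$ to $y$ under $\psi$. It is *optimal* if its total cost under $\chi$ is minimal. The optimal cost is $\infty$ if no plan exists.

### B. Cursors and Modifications

There are $r$ *cursors*, where $r$ is a fixed constant. Each is at a position or is unplaced.

**Definition 3 (Moves).** The following moves of a cursor $\mu$ are allowed whenever their target exists.

- $\mathrm{Step}(\mu,a)$ moves from a state $x$ to $\psi(x,a)$.
- $\mathrm{Owner}(\mu,a)$ moves from a state $x$ to the owner of $(x,a)$.
- $\mathrm{Up}(\mu)$ moves to the parent position, and $\mathrm{Down}(\mu,q)$ moves from $p$ to $pq$.
- $\mathrm{Start}(\mu)$ moves from $p$ to $\mathrm{start}(p)$.
- $\mathrm{Root}(\mu)$ places $\mu$ at $\varepsilon$, and $\mathrm{Join}(\mu,\nu)$ places it where the cursor $\nu$ is.

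The planner also keeps *stored hierarchies*, which carry no cursors. Initially these are the hierarchies rooted at the MMs of $X$. Any other HiMM can be stored by preprocessing it, much as [1, Prop. 8] assumes that attached hierarchies are preprocessed.

**Definition 4 (Modifications).** Let $\mu$ be at a position $p$ that holds an MM.

- $\mathrm{Rewrite}(\mu,M')$ replaces the MM at $p$ by $M'$. Each state of $M'$ is an old state kept with everything below it, a new simple state, or a new state refined by a stored hierarchy. Cursors in discarded parts become unplaced. Other copies of the old MM are unchanged.
- $\mathrm{Compose}(M')$ makes $M'$ the new root. One of its states is refined by the current hierarchy. The others are simple or refined by stored hierarchies.
- $\mathrm{Store}(\mu)$ stores a copy of the hierarchy rooted at $p$.

State addition, state subtraction and arc modification in [1] are instances of Rewrite, and composition is Compose.

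### C. Problem Statement

We seek worst-case time bounds for moves, modifications and queries that do not depend on $d$ or $|X|$.

**Theorem 1.** *Fix the number $r$ of cursors. Suppose that $|\Sigma|=k$ and that every MM, including those introduced by modifications, has at most $b$ states. Put*

$$\tau=k^5+bk^2+bk\log b.$$

*There is a deterministic planner with the following worst-case bounds, under unit-cost addition and comparison of costs.*

1. *Preprocessing an HiMM $Z=(X,T)$, with or without identical machines, takes $O(|X|\,\tau)$ time.*
2. *Each move and each modification takes $O(\tau)$ time.*
3. *For any two cursors at states, the optimal cost from the first to the second is returned in $O(1)$ time. If it is finite, the inputs of an optimal plan are returned one by one in $O(1)$ time each.*

With three cursors, called agent, goal and editor, we obtain the following control loop.

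**Algorithm 1 (Replanning).** Preprocess $Z$, place the agent and the goal, and obtain an optimal plan $u$. While the goal is reachable and not yet reached, repeat:

1. Remove the first input $a$ of $u$ and call $\mathrm{Step}(\text{agent},a)$.
2. Move the goal if required.
3. For each observed change, join the editor to the agent or the goal, move it to the changed machine, and call Rewrite.
4. If step 2 or 3 changed anything, replace $u$ by the current optimal plan.

**Corollary 1.** *Let $b$ and $k$ be bounded. After $O(|X|)$ preprocessing:*

1. *An iteration of Algorithm 1 with a bounded number of moves and modifications takes worst-case $O(1)$ time. In particular, this allows rewriting the machine that contains the agent's state and the owner of every input available there.*
2. *A modification at an arbitrary position, or a query between arbitrary states, takes $O(d)$ time. Each input of the plan then takes $O(1)$ time.*

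## III. Efficient Hierarchical Planning

### A. Tables

Give every MM an extra simple state $*$ with no arcs, and put $Q_M^*=Q_M\cup\{*\}$. The *leaves* are the states of $Z$ and the new positions $p*$. A cursor at a position $p$ that holds an MM is kept on $p*$, so all placed cursors lie on leaves.

The *port graph* has one vertex per cursor. For each position $p$, it also has an entry port $\mathrm{in}_p$ and exit ports $\mathrm{out}_{p,a}$ for $a\in\Sigma$. Edges have cost zero and an empty label unless stated otherwise.

- A leaf $p$ contributes an edge $\mathrm{in}_p\to\mathrm{out}_{p,a}$ with label $a$, for each $a$. It also contributes edges $\mu\to\mathrm{in}_p$ and $\mathrm{in}_p\to\mu$ for each cursor $\mu$ on it.
- A position $p$ holding $M$ contributes $\mathrm{in}_p\to\mathrm{in}_{ps_M}$, and one edge out of $\mathrm{out}_{pq,a}$ for each $q\in Q_M^*$ and $a\in\Sigma$. If $v=\delta_M(q,a)$ is defined, this edge goes to $\mathrm{in}_{pv}$ at cost $\gamma_M(q,a)$. Otherwise it goes to $\mathrm{out}_{p,a}$.

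**Lemma 1.** *For states $x$ and $y$, the labels of the walks from $\mathrm{in}_x$ to $\mathrm{in}_y$ are exactly the plans from $x$ to $y$. Each walk has the same cost as its label.*

The port graph is never built. We only store summaries of its parts. A *fragment* is a graph with edge costs, edge labels and some distinguished vertices, called *terminals*. A *table* for it gives, for each ordered pair of terminals, their distance and the label of one shortest walk if there is one. The label is stored as a deque.

**Lemma 2.** *Let a fragment $H$ be a union of fragments $H_1,\dots,H_j$. Suppose that every vertex which is a terminal of $H$, or lies in two of the $H_i$, is a terminal of each $H_i$ containing it. Then a table for $H$ is obtained by computing shortest walks in the graph whose edges are the finite entries of tables for the $H_i$.*

### B. Spines

We represent a hierarchy by one path from its root to a leaf, with the other subtrees hanging from that path.

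**Definition 5.** A *frame* is a tuple $f=(M,h,(P_q)_{q\in Q_M^*\setminus\{h\}})$, where $h\in Q_M^*$ is the *hole* and the $P_q$ are spines, called *side spines*. A *spine* is a pair $P=(w,C)$ of a word $w$ of frames and a set $C$ of cursors.

The spine $(\varepsilon,C)$ represents a leaf carrying the cursors in $C$. The spine $(fw,C)$ represents the hierarchy with root $M$ whose child $h$ is represented by $(w,C)$ and whose other children are represented by the side spines.

The holes of $w$ spell out a leaf, the *end* of $P$. We write $w'P$ for $(w'w,C)$. Two spines are *equivalent* if they represent the same hierarchy with the same cursor positions.

Each of these objects has a fragment, and the cursor vertices are terminals of all of them.

- For a spine, take the port graph of the hierarchy it represents. The ports of the root are terminals.
- For a frame, take the edges contributed by $M$ and the fragments of the side spines. The ports of $M$ (*upper*) and of the hole (*lower*) are terminals.
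- For a nonempty word of frames, identify the lower ports of each frame with the upper ports of the next. The first upper ports and the last lower ports are terminals.

Every frame, word and spine is stored with a table. No record is ever overwritten.

**Proposition 1.** *A table for $ww'$ can be computed in $O(k^3)$ time from tables for $w$ and $w'$. The same holds for $(w,C)$, given a table for $w$. A table for a frame can be computed in $O(\tau)$ time from tables for its side spines.*

If $P$ represents the whole system, the entry $(\mu,\nu)$ of its table answers the query from $\mu$ to $\nu$.

### C. Cutting a Spine

A frame with machine $M$ and hole $h$ has the following *colours*:

- the input $a$, if $\delta_M(h,a)$ is defined;
- the cursor $\mu$, if $\mu$ occurs in a side spine;
- $\mathsf{fork}$, if some cursor occurs in a side spine;
- $\mathsf{turn}$, if $h\ne s_M$;
- $\mathsf{any}$, always.

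There are $K=k+r+3$ colours. Let $\mathrm{col}(w)$ be the set of colours in a word $w$. If a spine ends at a state $x$, then the owner of $(x,a)$ is its last frame of colour $a$.

**Proposition 2.** *Words of frames have an immutable representation that stores $\mathrm{col}(w)$ and a table for $w$, and supports the following operations in the worst case:*

1. *catenation of two words, in $O(k^4)$ time;*
2. *for $c\in\mathrm{col}(w)$, the cut $w=w_1fw_2$ at the first or the last frame $f$ of colour $c$, in $O(k^5)$ time.*

A *basic step* is a cut, a catenation, or the creation of a frame or spine record with its table. By Propositions 1 and 2, it takes $O(\tau)$ time.

## IV. Reconfigurable Hierarchical Planning

### A. The Invariant

The ascent of a transition is one cut. The descent is harder, since the path to a start state could pass through many side spines. We could require every side spine to end at its start state, but restoring that property would cascade down the hierarchy. We impose a weaker condition instead.

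A spine $(w,C)$ is *anchored* if $C\ne\emptyset$, and *free* if no cursor occurs anywhere in it. It is *straight* if no frame has colour $\mathsf{turn}$, which means that it ends at the start state. These properties can be read from $C$ and $\mathrm{col}(w)$.

**Definition 6.** A spine $P$ *fits* the state $q$ of $M$ if both of the following hold:

- (F1) $P$ is anchored or free.
- (F2) If $P$ is free and $q=s_M$, then $P$ is straight.

A frame is *valid* if each side spine is valid and fits its state. A word or a spine is valid if all its frames are.

Cuts, catenations and changes to the set $C$ of the outermost spine preserve validity.

To *open* a spine at a frame $f=(M,h,(P_q)_{q\neq h})$, cut it as $w\,f\,P'$ and put $P_h=P'$. This gives the prefix $w$, the machine $M$ and a *family* $(P_q)_{q\in Q_M^*}$. Algorithm 2 reassembles these parts.

**Algorithm 2 (Maintaining spines).**

$\mathrm{Close}(w,M,(P_q),v)$, called *closing at $v$*:

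1. Replace every $P_q$ with $q\ne v$ that does not fit $q$ by $\mathrm{Park}(P_q)$.
2. Return $w\,(M,v,(P_q)_{q\ne v})\,P_v$.

$\mathrm{Park}(P)$:

1. If $P$ is anchored, or is free and straight, return $P$.
2. Otherwise, if $P$ is free, open it at its first $\mathsf{turn}$ frame and close at $s_M$.
3. Otherwise, open it at its last $\mathsf{fork}$ frame and close at a state whose side spine is not free.

$\mathrm{Seek}(P,c)$, where $c$ is $\mathsf{turn}$ or a cursor in $P$:

1. If $P$ has no frame of colour $c$, return $P$.
2. Open $P$ at its first frame of colour $c$. Let $v=s_M$ if $c=\mathsf{turn}$. Otherwise let $v$ be the state whose side spine contains $c$.
3. Replace $P$ by the result of closing at $v$, and go to step 1.

**Proposition 3.** *Suppose that the arguments are valid and contain each cursor at most once. Then each procedure in Algorithm 2 takes a number of basic steps bounded by a function of $r$, and returns a valid spine. Moreover:*

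1. *$\mathrm{Park}(P)$ is equivalent to $P$ and fits every state.*
2. *Close returns a spine equivalent to $w\,(M,v,(P_q)_{q\ne v})\,P_v$, formed from its arguments, and ends where $P_v$ ends.*
3. *$\mathrm{Seek}(P,c)$ is equivalent to $P$. It is straight if $c=\mathsf{turn}$, and otherwise it ends at the cursor $c$.*

### B. Moves and Modifications

The planner holds one valid spine $P=(w,C)$ for the current hierarchy.

A move of $\mu$ has three phases. If $\mu$ is placed, we first replace $P$ by $\mathrm{Seek}(P,\mu)$ and remove $\mu$ from $C$. We then make $P$ end at the target leaf, as listed below. Finally, we add $\mu$ to $C$. If the target does not exist, we report this and keep the old spine.

- **Step.** Open at the last frame of colour $a$, and let $v=\delta_M(h,a)$. Replace $P_v$ by $\mathrm{Seek}(P_v,\mathsf{turn})$ and close at $v$. This includes the case $v=h$.
- **Owner.** Open at the last frame of colour $a$ and close at $*$.
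- **Up.** Open at the last frame, or at the one before it if the last hole is $*$. Close at $*$.
- **Down.** Open at the last frame. If $q$ is refined, open $P_q$ at its first frame and close it at $*$. Then close the outer spine at $q$.
- **Start.** If $\mu$ was at a state, do nothing. Otherwise open at the last frame, replace $P_{s_M}$ by $\mathrm{Seek}(P_{s_M},\mathsf{turn})$, and close at $s_M$.
- **Root.** Open at the first frame and close at $*$.
- **Join.** Replace $P$ by $\mathrm{Seek}(P,\nu)$. We may assume $\nu\ne\mu$.

First and last frames are found with the colour $\mathsf{any}$. The two modifications that change the hierarchy are implemented as follows.

- **Rewrite.** Replace $P$ by $\mathrm{Seek}(P,\mu)$ and open it at its last frame, whose hole is $*$. Form a family for $M'$ from $P_*$, the members at kept states, the spine $(\varepsilon,\emptyset)$ for new simple states, and stored spines for new refined states. Close at $*$ with the machine $M'$.
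- **Compose.** Form a family for $M'$ from $P$, stored spines and $(\varepsilon,\emptyset)$. Close at $*$ with the empty prefix.

## V. Hierarchical Planning with Identical Machines

No record depends on where it occurs in the hierarchy, since tables name their ports locally. Records are also immutable, so one spine can stand for any number of copies.

**Preprocessing.** Process the MMs of $X$ once each, with children before parents, and put

$$R_M=(M,s_M,(R_q)_{q\ne s_M})\,R_{s_M}.$$

Here $R_q=R_{N_q}$ if $q$ is refined, and $R_q=(\varepsilon,\emptyset)$ otherwise. By induction, $R_M$ is valid, free and straight. The planner starts from the spine of the root MM, with all cursors unplaced.

**Store.** Compute $\mathrm{Seek}(P,\mu)=(wf,C)$ and let $R=(f,C)$, which represents the hierarchy rooted at $\mu$. For each cursor $\nu$ in $R$, replace $R$ by $\mathrm{Seek}(R,\nu)$ and remove $\nu$ from its end. Store the resulting valid free spine. The spine $P$ is unaffected.

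## VI. Remote Modifications

Constant time is impossible if operations may name arbitrary positions.

**Proposition 4.** *For each $d$ there is an HiMM without identical machines, of depth $d$, with $b=2$, $k=1$ and $2^d-1$ machines, that has the following property. Any data structure that supports setting the cost of an arbitrary arc to a $\Theta(d)$-bit integer, and reporting the optimal cost between arbitrary states, needs $\Omega(d)$ amortised probes for one of the two operations. The model is the cell-probe model with $\Theta(d)$-bit cells.*

The $O(d)$ bound in Corollary 1 is thus tight on balanced hierarchies. On deep trees, a separate and routine application of top trees [8] is faster for remote operations. We record it for comparison.

**Proposition 5.** *Let $b$ and $k$ be bounded. Consider a collection of HiMMs without identical machines, with $n$ machines in total and with positions given by pointers. After $O(n\log n)$ preprocessing, each query and each of the four modifications of [1] takes worst-case $O(\log n)$ time. Each input of the plan takes $O(1)$ time.*

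## VII. Conclusion

### A. Summary

For a bounded number of inputs and of states per machine, an optimal plan can be maintained in worst-case constant time per step while the agent moves, the goal moves, and the hierarchy is modified near either. Preprocessing is linear in the shared description of the system. Some locality is necessary, by Proposition 4. The results are theoretical, and the planner has not been implemented.

### B. Future Work

The term $k^5$ is probably not optimal. We also do not know whether one planner can combine constant time at cursors with logarithmic time at arbitrary positions. Finally, our invariant relies on each machine having a single start state, and the extension to several start states is open.

## Appendix

### A. Tables

*Proof of Lemma 1.* Exit ports, and entry ports of positions that hold an MM, have at most one outgoing edge. A walk that takes the edge $\mathrm{in}_x\to\mathrm{out}_{x,a}$ therefore continues in a forced way. It climbs through exit ports for $a$ until it reaches the owner of $(x,a)$, takes an edge of cost $\chi(x,a)$, and descends through entry ports to $\mathrm{in}_{\psi(x,a)}$. If there is no owner, it stops at an exit port of the root.

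The only other way to leave $\mathrm{in}_x$ is a detour through a cursor vertex, which returns to $\mathrm{in}_x$ with no cost and no label. Induction on the number of labelled edges gives both directions of the claim. ∎

*Proof of Lemma 2.* Take a walk between terminals of $H$, assign each edge to an $H_i$ containing it, and cut the walk wherever the assignment changes. Each piece joins two terminals of one $H_i$, so it costs at least the corresponding table entry. Conversely, every walk over table entries expands to a walk in $H$ with the same cost and label. ∎

*Proof of Proposition 1.* The fragments of $w$ and $w'$ share only the identified ports and the cursor vertices, so Lemma 2 applies. We run the Floyd–Warshall algorithm on $3(k+1)+r$ vertices. A relaxation needs one addition, one comparison and one catenation of deques, so the time is $O(k^3)$. The spine $(w,C)$ is handled in the same way, with the fragment of a leaf in place of that of $w'$.

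For a frame, apply Lemma 2 to the side spines and the individual edges contributed by $M$. The exit ports of the root of a side spine have no outgoing edges within its fragment. Only the rows of its entry port and of the cursors are therefore needed, which gives $O(k)$ edges per side spine.

In the fragment of the frame, each such exit port is not a terminal and has exactly one outgoing edge, so we bypass it. This leaves $O(b+k)$ vertices and $O(bk)$ edges. Running Dijkstra's algorithm with Fibonacci heaps [18] from the $O(k)$ terminals takes

$$O\bigl(k\,[\,bk+(b+k)\log(b+k)\,]\bigr)=O(\tau)$$

time. Labels are again catenated at each relaxation. ∎

### B. Cutting a Spine

We first add products to deques. The product need not be associative, since tables computed in different orders may select different optimal plans.

**Lemma 3.** *Suppose that each member of a deque has a value, and that $\circ$ is a binary operation on values. One can store with each nonempty deque the product of its values, in order and under some bracketing, using $O(1)$ applications of $\circ$ per deque operation.*

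*Proof.* We use the pointer representation of [11, Secs. 4 and 6], which is spelled out in [12, Secs. 3–5]. Each operation creates $O(1)$ immutable records with $O(1)$ fields. Each record denotes either a word of members or a *context* $z\,\square\,z'$, which is a word with one gap. Write $\pi[z]$ for the result of filling the gap of $\pi$ with $z$.

A non-catenable deque is built from the following records.

- An *element* is a member or a pair of elements.
- A *small buffer* is a sequence of at most five elements.
- A *packet* denotes $\square$ or $z\,\pi\,z'$, for small buffers $z,z'$ and a packet $\pi$.
- A *chain* denotes a small buffer or $\pi[z]$, for a packet $\pi$ and a chain $z$.

A catenable deque uses non-catenable deques as *buffers*, whose members are members of the catenable deque or stored triples. It is built from the following records.

- A *stored triple* is a buffer, or a chain between two buffers.
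- A *node* denotes $z\,\square\,z'$, for possibly empty buffers $z,z'$.
- A *body* denotes $\square$, $\eta[\beta]$, $\eta[\beta z]$ or $\eta[z\beta]$, for a node $\eta$, a body $\beta$ and a chain $z$.
- A *packet* denotes $\beta[\eta]$, for a body $\beta$ and a node $\eta$.
- A *chain* denotes $\varepsilon$, $\pi[z]$ or $zz'$, for a packet $\pi$ and chains $z,z'$.

The remaining fields control rebalancing and do not affect what a record denotes. Thus every denotation is obtained from those of the fields by $O(1)$ catenations and fillings.

Adjoin an identity value for the empty word. Store one product with each record that denotes a word, and the products of the two sides with each record that denotes a context. Since

$$(z_1\,\square\,z_2)[z_3\,\square\,z_4]=z_1z_3\,\square\,z_4z_2,$$

and similarly for the other cases, the values for a new record follow from those of its fields by $O(1)$ applications of $\circ$. ∎

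*Proof of Proposition 2.* We represent a nonempty word by a *block*. A block is either a frame or a *compound*. A compound with colour set $A$ is a deque of blocks $B_1,\dots,B_m$, with $m\ge2$, that represents the catenation of their words and satisfies:

- (B1) Each $B_i$ is a frame or has $\mathrm{col}(B_i)\subsetneq A$.
- (B2) $\mathrm{col}(B_i)\cup\mathrm{col}(B_{i+1})=A$ for all $i<m$.

Each compound stores $A$. Its table is supplied by Lemma 3, where $\circ$ is the combination of tables from Proposition 1. Any bracketing gives a correct table, and each deque operation costs $O(k^3)$ time. By (B1), compounds are nested at most $K$ deep.

*Catenation.* Catenation with the empty word is trivial. Given blocks $U$ and $V$, put $A=\mathrm{col}(U)\cup\mathrm{col}(V)$. Let $\bar U$ be the deque of $U$ if $U$ is a compound with colour set $A$. Otherwise let $\bar U$ be the deque whose only member is $U$. Define $\bar V$ likewise. Both deques satisfy (B1) and (B2) with respect to $A$.

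Let $B$ be the last member of $\bar U$ and $B'$ the first member of $\bar V$. If $\mathrm{col}(B)\cup\mathrm{col}(B')=A$, return $\bar U\bar V$. Otherwise, recursively catenate $B$ and $B'$ into a block $W$, and return $\bar U\bar V$ with $B,B'$ replaced by $W$.

In the second case $\mathrm{col}(W)\subsetneq A$, so (B1) holds and the result has at least two members. Condition (B2) holds because $\mathrm{col}(W)$ contains both $\mathrm{col}(B)$ and $\mathrm{col}(B')$. There is at most one recursive call, and it has a strictly smaller set $A$. Catenation therefore uses $O(K)$ deque operations.

*Cut.* By symmetry, consider the last frame of colour $c$. A block that is a frame needs no work. For a compound, let $i$ be the largest index with $c\in\mathrm{col}(B_i)$. By (B2), $i\in\{m-1,m\}$, so $O(1)$ deque operations separate $B_i$ from the members on either side.

The members before $B_i$ form the empty word, a single block, or a deque of at least two blocks. In the last case, (B2) shows that their colour set is still $A$, so they form a compound. Call this part $L$. The part $R$ after $B_i$ is empty or equal to $B_m$.

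Recursively cut $B_i=w_1fw_2$, and return $Lw_1$, $f$ and $w_2R$. There are at most $K$ levels, with two catenations on each, so the cut uses $O(K^2)$ deque operations. Since $K=O(k)$, the stated bounds follow. ∎

### C. The Invariant

*Proof of Proposition 3.* Opening a spine and closing it at any state preserves the represented hierarchy, provided that the calls to Park do so. We treat Park first.

*Park, case 2.* All members of the family are free. Those other than $P_h$ are side spines of a valid frame, so they fit. The member $P_h$ fits because $h\ne s_M$. Hence Close makes no call to Park, and the new frame is valid.

The prefix has no $\mathsf{turn}$ frame, the new hole is $s_M$, and $P_{s_M}$ is straight by (F2). The result is therefore free and straight.

*Park, case 3.* The spine contains a cursor but is not anchored, so it has a $\mathsf{fork}$ frame. The part $P_h$ after the last such frame is free. It is the only member that may fail to fit, and parking it is an instance of case 2. The chosen side spine is not free, so it is anchored by (F1). The result is therefore anchored.

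In all cases Park takes $O(1)$ basic steps and returns an equivalent valid spine that is anchored, or free and straight. Such a spine fits every state.

*Close.* A member that violates (F1) contains a cursor, and only the member at $s_M$ can violate (F2). There are thus at most $r+1$ calls to Park. Afterwards all side spines of the new frame fit, and $P_v$ is unchanged. This proves the second claim.

*Seek.* Let $S_j$ be the side spine $P_v$ chosen in round $j$. After that round, the spine has the form $w\,f'\,S_j$. No frame of $w$ has colour $c$, because we opened at the first such frame. The frame $f'$ does not have colour $c$ either: if $c=\mathsf{turn}$, its hole is the start state, and if $c$ is a cursor, its only occurrence is in $S_j$. So if there is another round, $S_{j+1}$ is a side spine of a frame of $S_j$.

The spine $S_j$ fits $v$. If it is free, then $c=\mathsf{turn}$ and $v=s_M$, so $S_j$ is straight by (F2) and the loop stops. Otherwise $S_j$ is anchored by (F1), and the cursors at its end do not occur in $S_{j+1}$.

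The number of cursors in $S_1,S_2,\dots$ therefore decreases strictly, and there are at most $r+1$ rounds. On termination no frame has colour $c$. For $c=\mathsf{turn}$ the spine is then straight, and a cursor $c$ must lie at its end. ∎

### D. Proof of the Main Result

*Proof of Theorem 1.* We maintain that $P$ is a valid spine for the current hierarchy and its cursors, and that each stored hierarchy has a valid free spine. The preprocessing in Section V establishes this with $O(1)$ basic steps per MM, which proves the first claim.

Consider a move of a placed cursor $\mu$. After $\mathrm{Seek}(P,\mu)$, the holes of $P$ spell the leaf of $\mu$. For Step, this leaf is a state $x$, and the last frame of colour $a$ corresponds to the owner $p$ of $(x,a)$. After Seek, the spine $P_v$ is straight. Closing at $v$ therefore gives an equivalent spine that ends at $\mathrm{start}(pv)=\psi(x,a)$.

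The same reasoning shows that Start ends at $\mathrm{start}(p)$ when it begins at $p$. Owner, Up, Down and Root each close at the states that spell their target leaf, and Join ends at $\nu$. Adding $\mu$ to $C$ completes the move.

For Rewrite and Compose, the family passed to Close represents exactly the children required by Definition 4. Its members are valid. No cursor occurs twice, because each kept member is used once and stored spines are free. Close therefore returns a valid spine for the modified hierarchy. Store removes the cursors one at a time from a valid spine for the required subtree. Since records are immutable, no operation affects other copies or stored hierarchies.

Each operation makes a number of cuts and calls to Algorithm 2 that is bounded in terms of $r$. By Proposition 3, it takes $O(1)$ basic steps for fixed $r$. Computing the colours of a new frame and testing which members of a family fit take $O(b+k)$ time. Each operation thus takes $O(\tau)$ time, which proves the second claim.

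Finally, the fragment of $P$ is the port graph of the current hierarchy. Each placed cursor is joined to the entry port of its leaf by unlabelled edges of cost zero. By Lemma 1, the entry $(\mu,\nu)$ in the table of $P$ holds the optimal cost and, if that is finite, a deque containing an optimal plan. Reading the entry and removing the first member of a deque both take $O(1)$ time. ∎

*Proof of Corollary 1.* Here $\tau=O(1)$. The editor reaches the machine containing the agent's state by Join and Up, and the owner of an input by Join and Owner. Any position is reached by Root and at most $d$ calls to Down. Both claims follow from Theorem 1. ∎

### E. Remote Modifications

*Proof of Proposition 4.* We use [17, Thm. 2.1]. Maintaining an array of $n$ integers under assignments and prefix-sum queries requires $\Omega(\log n)$ amortised probes for one of the two operations, when cells and assigned values have $\Theta(\log n)$ bits. Adding a fixed offset makes the values non-negative.

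Take a complete binary hierarchy of depth $d$ with one input $a$. Every MM has states $0$ and $1$, start state $0$, and the single arc $\delta(0,a)=1$. The states of the HiMM are the binary strings of length $d$, and $a$ acts as binary increment.

For $p\in\{0,1\}^{d-1}$, give the arc of the MM at $p$ the cost $A[p]$. Give all other arcs cost zero. The optimal cost from $0^d$ to $p1$ is then $\sum_{p'\le p}A[p']$. Cost changes and queries thus implement the array problem with $n=2^{d-1}$. ∎

*Proof of Proposition 5.* We use [8, Thm. 1]. A top tree divides a tree recursively into *clusters*, which are subtrees with at most two boundary vertices. Two clusters that are joined meet in one vertex. Linking, cutting, or exposing two vertices as the boundary of the root cluster takes worst-case $O(\log n)$ time and $O(\log n)$ cluster operations.

Apply this to the forest of positions, with an extra vertex above each root and without dummy leaves or cursors. Let the *bag* of $p$ consist of the ports of $p$ and its children. The extra vertices have empty bags. The forest edge above $p$ carries the port-graph edges contributed by $p$.

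The fragment of a cluster consists of the bags of its vertices and the edges it carries. Its terminals are the bags of its boundary vertices. Each port lies in the bags of at most two forest vertices, and these are adjacent. Hence, if two clusters meet in $v$, every port common to their fragments lies in the bag of $v$. Lemma 2 then gives the table of their union in $O(1)$ time.

For a query between distinct states $x$ and $y$, expose them and read the entry $(\mathrm{in}_x,\mathrm{in}_y)$, which is correct by Lemma 1. For a modification at $p$, cut the at most $b+1$ forest edges at $p$, change its bag and the edges it contributes, and link the required children and parent. Composition likewise takes $O(b)$ cuts and links. The initial forest is built by $O(n)$ links. ∎
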